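# The critical radius of affine scaling for multiobjective linear programming with arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multiobjective affine scaling, suppose that a decision maker may move at each iteration to any efficient point of a Dikin ellipsoid that worsens no objective. We ask how large the ellipsoid can be if every sequence of choices is to converge to a weakly efficient solution. We consider bounded, possibly degenerate problems in $n$ variables, whose objectives have rank $d$ on the feasible set and no constant convex combination. The radii are bounded away from zero. The worst-case critical radius is at least $2/3$ for $d=1$. We prove that it is $(1+o(1))\sqrt{8/n}$ for $d=2$, and of order $1/\sqrt{nd}$ for $2\le d\le n/\log^2 n$. From the analytic center, with a suitable smaller radius, every sequence of choices reaches weak efficiency to relative accuracy $\varepsilon$ in $O(nd\log^2(1/\varepsilon))$ iterations.

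**Keywords:** multiobjective linear programming; affine scaling algorithm; interactive methods; degeneracy.

**Mathematics Subject Classification (MSC):** 90C29, 90C05, 90C51.

## 1 Introduction

An interior point method for a multiobjective problem has many reasonable directions at each iterate. This leaves room for a decision maker to steer, and raises the question of whether the method still works when the preferences keep changing.

Arbel & Oren [2] and Arbel [1] combine the interior directions of the individual objectives according to preferences elicited along the way. In the NAUTILUS method of Miettinen et al. [10], the decision maker steers while all objectives improve. Menezes & Maculan [8] formulate a master algorithm that solves a biobjective problem over a Dikin ellipsoid [5] at each iteration. They select one solution of this subproblem, by a min-max rule, and study convergence under nondegeneracy. Chen et al. [3] analyze an interior Bregman method, also with a min-max rule. We know of no convergence theory for the master algorithm in which the selection is left free.

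With one objective there is nothing to select, and a radius independent of the dimension is safe even under degeneracy. Tsuchiya [14] proves this for radius $1/8$, and Tsuchiya & Muramatsu [15] allow two thirds of the distance to the boundary. The failure found by Mascarenhas [7] uses $0.999$ of that distance.

We study the master algorithm when every selection that worsens no objective is allowed. Let $r^*(n,d)$ be the critical radius for convergence to weak efficiency, over all problems with at most $n$ variables and objective rank at most $d$. Under the hypotheses of section 2, and for radii bounded away from zero, we prove

$$\lim_{n\to\infty}\sqrt n\; r^*(n,2)=\sqrt8,\qquad \frac{1}{2\sqrt{nd}}\le r^*(n,d)\le \frac{M}{\sqrt{n\min\{d,\;n/\log^2n\}}}\quad(2\le d\le n),$$

where $M$ is an absolute constant. Thus no fixed radius is safe in all dimensions once there is a second objective, even on a simplex. Conversely, the radius $1/(2n)$ is safe for any number of objectives and any data. The examples for large $d$ use variable radii and many more than $d$ objectives. We also obtain a polynomial iteration bound from a centered start, valid for all selections.

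Section 2 states the problem and the hypotheses. Section 3 contains the algorithm, the convergence theorem and the iteration bound. Section 4 constructs the counterexamples, and section 5 lists what remains open.

## 2 The problem

Let $A\in R^{m\times n}$, $b\in R^m$ and $C\in R^{p\times n}$, and write $C_i$ for the rows of $C$. We study

$$(P)\qquad \text{minimize } Cx\quad\text{subject to}\quad x\in X=\{x\in R^n;\ Ax=b,\ x\ge0\}.$$

We write $X^0=\{x\in X;\ x>0\}$, and $N(A)$ and $R(A^T)$ for the null space and the row space of $A$. The vector of ones is $e$ and the unit vectors are $e_j$. Norms are Euclidean and vector inequalities are componentwise. The *objective rank* is

$$d=\operatorname{rank}\begin{bmatrix}A\\ C\end{bmatrix}-\operatorname{rank}A\le\min\{p,n\}.$$

A point $x\in X$ is *weakly efficient* if no $z\in X$ has $Cz<Cx$. It is *efficient* if no $z\in X$ has $Cz\le Cx$ and $Cz\ne Cx$. A *weight* is a vector $\lambda\in R^p$ with $\lambda\ge0$ and $e^T\lambda=1$.

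**Proposition 2.1** *A point of a convex set is weakly efficient in that set if and only if it minimizes $\lambda^TCx$ there for some weight $\lambda$. It is efficient if $\lambda>0$, or if it is the only minimizer.*

**Proof** Miettinen [9].

Our hypotheses are:

(H1) $X$ is bounded;

(H2) a starting point $x^0\in X^0$ is available;

(H3) $C^T\lambda\notin R(A^T)$ for every weight $\lambda$.

If (H3) fails, every feasible point is weakly efficient. We make no nondegeneracy assumption.

## 3 The algorithm and its convergence

For $x^k\in X^0$, $X_k=\operatorname{diag}(x^k)$ and $r_k\in(0,1]$, consider

$$(P_k)\qquad \text{minimize } Cx\quad\text{subject to}\quad Ax=b,\quad \|X_k^{-1}(x-x^k)\|\le r_k.$$

The following is the master algorithm of [8], with a variable radius and the requirement that no objective increases.

**Algorithm 3.1** *Master algorithm with free selection.*

Data: $x^0\in X^0$.
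FOR $k=0,1,\dots$
 Choose a radius $r_k$.
 Choose any efficient solution $x^{k+1}$ of $(P_k)$ with $Cx^{k+1}\le Cx^k$.

By proposition 2.1, $x^{k+1}$ minimizes $(\lambda^k)^TCx$ over the ellipsoid for some weight $\lambda^k$. Let $X_ks^k$ be the projection of $X_kC^T\lambda^k$ onto $N(AX_k)$. Then $s^k-C^T\lambda^k\in R(A^T)$, the number $\delta_k=\|X_ks^k\|$ is positive by (H3), and

$$x^{k+1}=X_k(e-r_ku^k),\qquad u^k=X_ks^k/\delta_k. \tag{1}$$

For every $h\in N(A)$,

$$(\lambda^k)^TCh=(s^k)^Th=\delta_k(u^k)^TX_k^{-1}h. \tag{2}$$

In particular, $(\lambda^k)^TC(x^k-x^{k+1})=r_k\delta_k$.

Conversely, (1) gives an efficient solution of $(P_k)$ for every weight. The min-max rule of [8] takes the weight that minimizes $\delta_k$. It decreases every objective, so an admissible choice always exists.

**Definition 3.2** *A* run of radius at most $r$ *is an infinite sequence in $X^0$ generated by algorithm 3.1 with $\inf r_k>0$ and $\sup r_k\le r$. The* critical radius $r^*(n,d)$ *is the supremum of the $r\in(0,1)$ with the following property. On every problem satisfying (H1)–(H3), with at most $n$ variables and objective rank at most $d$, every run of radius at most $r$ converges to a weakly efficient solution.*

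We need one classical bound, which goes back to Dikin.

**Proposition 3.3** *For every matrix $Q$ there is a constant $\chi$ such that $\|h\|\le\chi\|Qh\|$ whenever $h=DQ^Ty$ for some $y$ and some positive diagonal matrix $D$.*

**Proof** After deleting dependent rows, this is the uniform boundedness of $DQ^T(QDQ^T)^{-1}$. See Stewart [12] and Vanderbei & Lagarias [16].

Since the weights change, no fixed combination of the objectives measures progress. We use a volume instead. Let $\bar C_i$ be the projection of $C_i^T$ onto $N(A)$, and let $\mathcal K$ be the $d$-dimensional cone generated by these vectors. For $y\in N(A)$ with $Cy>0$, put

$$\Pi(y)=\{a\in\mathcal K;\ a^Ty\le1\}=\operatorname{conv}\Big\{0,\frac{\bar C_1}{C_1y},\dots,\frac{\bar C_p}{C_py}\Big\},\qquad V(y)=\operatorname{vol}_d\Pi(y).$$

Up to a constant factor, $V$ is the characteristic function of the dual cone; see Güler [6].

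**Lemma 3.4** *Let $y,y'\in N(A)$ satisfy $Cy>0$ and $Cy'>0$.*

*(i) If $Cy'\le Cy$, then for every weight $\lambda$,*
$$\log\frac{V(y')}{V(y)}\ge\frac{\lambda^TC(y-y')}{\lambda^TCy}.$$

*(ii) If $Cy'\ge\varepsilon\,Cy$ with $\varepsilon>0$, then $V(y')\le\varepsilon^{-d}V(y)$.*

*(iii) $V(y)\le M_0(\min_iC_iy)^{-(d-1)}(\max_iC_iy)^{-1}$, where $M_0$ depends only on $A$ and $C$.*

**Proof** (i) The set $\Pi(y)$ is a pyramid with apex $0$ and base in the hyperplane $a^Ty=1$. The set $\Pi(y')$ contains $\Pi(y)$ and the point $a'=\sum_i\lambda_i\bar C_i/\lambda^TCy'$. Put $t=(a')^Ty=\lambda^TCy/\lambda^TCy'\ge1$. The pyramid with the same base and apex $a'$ lies on the other side of the hyperplane and has volume $(t-1)V(y)$. Hence $V(y')\ge tV(y)$, and $\log t\ge1-1/t$ gives the claim.

(ii) We have $\Pi(y')\subset\varepsilon^{-1}\Pi(y)$.

(iii) Let $c=\max_i\|\bar C_i\|$. The set $\Pi(y)$ lies in a ball of radius $c/\min_iC_iy$. It also lies in the slab $0\le a^Ty\le1$, whose width in the span of $\mathcal K$ is at most $c/\max_iC_iy$. ∎

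We can now prove convergence. The first step below follows the approach of Tseng & Luo [13] for one objective. Estimate (9) plays the role of the local Karmarkar potential of [14, 15].

**Theorem 3.5** *Assume (H1)–(H3), and let*

$$r<\frac{2}{3+(d-1)\sqrt{n/d}}.$$

*Then every run of radius at most $r$ converges to a weakly efficient solution of $(P)$.*

**Proof** Put $\bar r=r/(2-2r)$ and $\kappa=(d-1)\sqrt{n/d}$. The hypothesis says that $\bar r(1+\kappa)<1$.

*Step 1: the limit.* Apply proposition 3.3 to the matrix formed by the rows of $A$ and $C$. Since $C(x^k-x^{k+1})\ge0$, we get $\|x^k-x^{k+1}\|\le\chi\,e^TC(x^k-x^{k+1})$. The right side is summable by (H1). Hence $x^k$ converges to some $x^*\in X$, and

$$\|x^k-x^*\|\le\chi p\,G_k,\qquad G_k=\max_iC_i(x^k-x^*). \tag{3}$$

Also $r_k\delta_k\to0$, so $\delta_k\to0$.

Suppose that $x^*$ is not weakly efficient. Then some $z\in X^0$ has $Cz<Cx^*$. Put

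$$f=x^*-z,\qquad \gamma=\min_iC_if>0,\qquad N=\{j;\ x_j^*=0\},\qquad \nu=|N|.$$

By (2), $(s^k)^Tf\ge\gamma$. For $j\notin N$ we have $|s_j^k|\le\delta_k/x_j^k\to0$. Therefore $N\neq\emptyset$ and, for large $k$,

$$\sum_{j\in N}z_js_j^k<0. \tag{4}$$

Define $\alpha_k=\nu^{-1/2}\sum_{j\in N}u_j^k\le 1$ and $\sigma_k=(\lambda^k)^TC(x^k-x^*)/\delta_k$. From $Cx^{k+1}\ge Cx^*$ and (2),

$$\sigma_k\ge r_k,\qquad \sigma_k=\sum_ju_j^k\Big(1-\frac{x_j^*}{x_j^k}\Big)=\sqrt\nu\,\alpha_k+o(1). \tag{5}$$

After discarding finitely many iterations, (4) holds and $\alpha_k>0$ for all $k\ge0$.

*Step 2: the boundary is approached slowly.* Let $R_k=\sum_{j\in N}z_j/x_j^k$. Fix $k$, and for $j\in N$ put $v_j=r_ku_j^k$ and $\zeta_j=z_j/(x_j^kR_k)$. The $\zeta_j$ are positive with sum one, and $\sum\zeta_jv_j<0$ by (4). As $\alpha_k>0$, the largest $v_j$ is some $v_{j_1}=a>0$ and the smallest is some $v_{j_2}=-a'<0$.

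On $[-a',a]$ the function $1/(1-v)$ lies below its chord, which is increasing. Evaluating the chord at $0$ gives

$$\frac{R_{k+1}}{R_k}=\sum_{j\in N}\frac{\zeta_j}{1-v_j}\le1+\frac{aa'}{(1-a)(1+a')}.$$

The vectors $(e_{j_1}-e_{j_2})/\sqrt2$ and $\nu^{-1/2}\sum_{j\in N}e_j$ are orthonormal. Hence $2aa'\le(a+a')^2/2\le r_k^2(1-\alpha_k^2)$, and

$$\log(R_{k+1}/R_k)\le\bar r\,r_k(1-\alpha_k^2).$$

For $K\ge1$, put

$$\Lambda=\bar r\sum_{k<K}r_k(1-\alpha_k^2),\qquad L=\log\frac1{G_K},\qquad S_i=\sum_{k<K}r_k\alpha_k^{\,i}\quad(i=-1,0,1).$$

The coordinates outside $N$ are bounded away from zero. Thus there is $c_0>0$, independent of $K$, with

$$x_j^k\ge c_0\exp(-\Lambda)\qquad\text{for all } j\text{ and all }k\le K. \tag{6}$$

In particular, $\Lambda\to\infty$ as $K\to\infty$. Asymptotic notation in the rest of the proof refers to this limit.

By (3) and (6), the sum $\sum_{j\in N}\log(x_j^0/x_j^K)$ lies between $\nu L-O(1)$ and $\nu\Lambda+O(1)$. It also lies between $\sqrt\nu S_1$ and $\sqrt\nu S_1+\bar rS_0$, because $v\le-\log(1-v)\le v+v^2/(2-2r)$ for $|v|\le r$. Consequently,

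$$S_1\le\sqrt\nu\,\Lambda+O(1),\qquad L\le\Lambda+O(1),\qquad \sqrt\nu\,L\le S_1+\frac{\bar rS_0}{\sqrt\nu}+O(1). \tag{7}$$

*Step 3: the volume estimate.* Fix $\theta\in(0,1)$ and put $y^k=x^k-x^*+\theta\exp(-\Lambda)f$ for $k\le K$. By (2) and (6),

$$(\lambda^k)^TCy^k\le\delta_k(\sigma_k+\theta\|f\|/c_0).$$

Moreover, $V(y^0)\ge V(x^0-x^*+f)$, $\min_iC_iy^K\ge\theta\gamma\exp(-\Lambda)$ and $\max_iC_iy^K\ge G_K$. Parts (i) and (iii) of lemma 3.4 give

$$\sum_{k<K}\frac{r_k}{\sigma_k+\theta\|f\|/c_0}\le\log\frac{V(y^K)}{V(y^0)}\le(d-1)\Lambda+L+O_\theta(1).$$

By (5) and $\inf r_k>0$, the denominators are at most $(1+O(\theta))\sqrt\nu\,\alpha_k$ for all large $k$. Since $\theta$ is arbitrary and $L\le\Lambda+O(1)$,

$$S_{-1}\le\sqrt\nu\,\big[(d-1)\Lambda+L\big]+o(\Lambda). \tag{8}$$

*Step 4: the contradiction.* By the Cauchy–Schwarz inequality, (7) and (8), we have $S_0\le\sqrt{S_1S_{-1}}\le\sqrt{\nu d}\,\Lambda+o(\Lambda)$. Substituting the last inequality of (7) into (8) now yields

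$$S_{-1}-S_1\le\big[(d-1)\sqrt\nu+\bar r\sqrt d\,\big]\Lambda+o(\Lambda). \tag{9}$$

Let $t=d^{-1/2}$. For every $\alpha>0$,

$$1-\alpha^2\le\frac{(1-t^2)^2}{2t}\,\alpha+\frac{t(1+t^2)}2\Big(\frac1\alpha-\alpha\Big),$$

because the right side minus the left side equals $\alpha^{-1}(\alpha-t)^2\big(\alpha+\frac{1+t^2}{2t}\big)$. Take $\alpha=\alpha_k$, multiply by $r_k$ and sum. By (7) and (9),

$$\frac\Lambda{\bar r}\le\Big[(d-1)\sqrt{\frac\nu d}+\bar r\,\frac{1+1/d}2\Big]\Lambda+o(\Lambda).$$

Thus $1\le\bar r(\kappa+\bar r)$, which contradicts $\bar r(1+\kappa)<1$. ∎

**Corollary 3.6** *In theorem 3.5, the limit is efficient in each of the following cases:*

*(a) $p=2$ and each objective has a unique minimizer on $X$;*

*(b) $\inf_{i,k}\lambda_i^k>0$.*

**Proof** Case (a) follows from proposition 2.1. In case (b), take $\eta\in(0,1/p)$ below the infimum. The sequence is also a run for the objectives $((1-p\eta)I+\eta ee^T)C$, which have rank $d$ and satisfy (H3). By theorem 3.5, its limit minimizes a strictly positive combination of the rows of $C$. ∎

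The volume also gives an iteration bound. Put $E_i=C_ix^0-\min_XC_ix>0$. We call $x\in X$ *weakly $\varepsilon$-efficient* if no $z\in X$ has $C_i(x-z)>\varepsilon E_i$ for all $i$.

The bound has the same form as that of Monteiro et al. [11] for primal-dual affine scaling with one objective. The proof uses the Bregman distance of the logarithmic barrier to a shifted comparison point, a standard device reviewed by De Marchi et al. [4].

**Theorem 3.7** *Assume (H1)–(H3) and $\sum_jz_j/x_j^0\le2n$ for all $z\in X$, which holds when $x^0$ is the analytic center. Let $0<\varepsilon\le1/2$,*

$$K=\lceil33\,nd\log^2(2/\varepsilon)\rceil\qquad\text{and}\qquad r_k=r=1/(2\sqrt K).$$

*Then $x^K$ is weakly $\varepsilon$-efficient, whatever selections are made in algorithm 3.1.*

**Proof** Otherwise, let $\hat z$ violate the definition, and put $z=(1-\varepsilon/2)\hat z+(\varepsilon/2)x^0$. Then

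$$z\ge(\varepsilon/2)x^0,\qquad C_i(x^K-z)\ge\varepsilon E_i/2\ge(\varepsilon/2)\,C_i(x^0-z).$$

Define

$$D_k=1+\sum_j\Big(\frac{z_j}{x_j^k}-1-\log\frac{z_j}{x_j^k}\Big),\qquad \pi_k=\frac r{\delta_k}(\lambda^k)^TC(x^k-z)>0.$$

We have $D_0\le3n\log(2/\varepsilon)$. We also have $z_j/x_j^k\le2D_k$, since $t\le2(t-\log t)$ for $t>0$. With $v=ru^k$, identity (2) reads $\pi_k=\sum_jv_j(1-z_j/x_j^k)$. Therefore

$$D_{k+1}-D_k=\sum_j\Big(\frac{z_j}{x_j^k}\frac{v_j}{1-v_j}+\log(1-v_j)\Big)\le-\pi_k+\sum_j\frac{z_j}{x_j^k}\frac{v_j^2}{1-v_j}\le-\pi_k+4r^2D_k.$$

It follows that $\sum_{k<K}\pi_k\le(1+1/K)^KD_0\le 2.72\,D_0$.

Parts (i) and (ii) of lemma 3.4, applied to the vectors $x^k-z$, give $\sum_{k<K}r^2/\pi_k\le d\log(2/\varepsilon)$. By the Cauchy–Schwarz inequality,

$$K/4=(Kr)^2\le8.16\,nd\log^2(2/\varepsilon),$$

contrary to the choice of $K$. ∎

## 4 Counterexamples

Two steps that multiply a coordinate by $1-v$ and $1+v$ cancel to first order, but they leave the factor $1-v^2$. Alternating preferences can use this effect to drive to zero coordinates that ought to grow.

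We begin with an instance that can be checked by hand. As in Mascarenhas [7], a symmetry exchanges the even and odd iterates. With $S=x_3+\dots+x_{121}$, consider

$$\begin{array}{ll}\text{minimize}&C_1x=10x_1-15x_2+6S\\ \text{minimize}&C_2x=-15x_1+10x_2+6S\\ \text{subject to}&x_1+x_2-\tfrac5{119}S+x_{122}=1,\quad x\ge0.\end{array}$$

Start at $x^0=(3,2,1,\dots,1)$, take radius one, and optimize $C_1$ and $C_2$ alternately. The first displacement is

$$h=x^0-x^1=\tfrac1{13}(15,-10,1,\dots,1,0),$$

because $Ah=0$, $\|X_0^{-1}h\|=1$ and $X_0^{-2}h=C_1^T/78$. So every iteration exchanges $x_1$ and $x_2$ and multiplies the first 121 coordinates by $12/13$.

The objective values are $(714,689)$, $\frac{12}{13}(689,714)$, and so on. Both decrease strictly to $0$. However, $(\frac12,\frac12,0,\dots,0)$ is feasible and has values $(-\frac52,-\frac52)$.

Here the objectives are bounded below, but $X$ is unbounded. The next theorem works on a simplex and attains the constant of theorem 3.5.

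**Theorem 4.1** *Let $\kappa>\sqrt8$. For all sufficiently large $n$ and every $r\in[\kappa/\sqrt n,1]$, there is a biobjective problem on $X=\{x\in R^n;\ e^Tx=1,\ x\ge0\}$ with the following properties. It satisfies (H1)–(H3), and each objective has a unique minimizer. It has a run with $r_k=r$ that decreases both objectives strictly and converges to a vertex that is not weakly efficient.*

**Proof** Put $\ell=n-3$. For a small $\varepsilon>0$, chosen last, let

$$C_1=(1-\varepsilon,\,-1-\varepsilon,\,\ell^{-1/2},\dots,\ell^{-1/2},\,0),\qquad C_2=(-1-\varepsilon,\,1-\varepsilon,\,\ell^{-1/2},\dots,\ell^{-1/2},\,0).$$

Hypotheses (H1)–(H3) hold, and the unique minimizers are $e_2$ and $e_1$. The vertex $e_n$ is strictly dominated by $(e_1+e_2)/2$.

We use the weight $(1,0)$ when $x_1\ge x_2$, and $(0,1)$ otherwise. This rule preserves the equalities $x_3=\dots=x_{n-1}$, which we impose on $x^0$. So we follow $y=(x_1,x_2,x_3)$, and by symmetry it suffices to treat a step with $y_1\ge y_2$.

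Put $a=ry/\|y\|$. For fixed $n$, we have $s=C_1^T-O(\|y\|^2)e$ as $y\to0$, and hence

$$ru=(a_1,\,-a_2,\,a_3/\sqrt\ell,\dots,a_3/\sqrt\ell,\,0)+O(\varepsilon+\|y\|). \tag{10}$$

We first study the limiting homogeneous map

$$\Phi(y)=\big(y_1(1-a_1),\ y_2(1+a_2),\ y_3(1-a_3/\sqrt\ell)\big).$$

Define $\rho_*>0$ by $\rho_*\sqrt{2+\rho_*^2}=r\sqrt\ell$. Since $\kappa>\sqrt8$, there is $\eta\in(0,1/4]$, depending only on $\kappa$, with $(1-\eta)\rho_*\ge(1+\eta)\sqrt2$ for large $n$. Put $a_*=r/\sqrt{2+\rho_*^2}$, so that $a_*^2\le\ell^{-1/2}$. Let

$$\rho(y)=\frac{y_3}2\Big(\frac1{y_1}+\frac1{y_2}\Big),\qquad \mathcal S=\Big\{y>0;\ \frac1{1+4a_*}\le\frac{y_1}{y_2}\le1+4a_*,\ \Big|\frac{\rho(y)}{\rho_*}-1\Big|\le\eta\Big\}.$$

Write $\rho=\rho(y)$. As $n\to\infty$, uniformly in $r$ and in $y\in\mathcal S$,

$$a_1,\,a_2=\frac{(1+o(1))\,r}{\sqrt{2+\rho^2}}\le\frac32a_*,\qquad a_3=\frac{(1+o(1))\,r\rho}{\sqrt{2+\rho^2}},\qquad \frac{y_3^2}{y_1^2+y_2^2}=(1+o(1))\frac{\rho^2}2>1.$$

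The map $\Phi$ multiplies $y_1/y_2\ge1$ by $(1-a_1)/(1+a_2)$, which lies strictly between $(1+4a_*)^{-1}$ and $1$. It multiplies $1/y_1+1/y_2$ by $1+a_1a_2/((1-a_1)(1+a_2))$. Therefore

$$\log\frac{\rho(\Phi(y))}{\rho(y)}=\frac{r^2}{2+\rho^2}\left[1-\frac{\rho\sqrt{2+\rho^2}}{\rho_*\sqrt{2+\rho_*^2}}+o(1)\right].$$

This quantity is $o(1)$. It is positive when $\rho\le(1-\eta/2)\rho_*$ and negative when $\rho\ge(1+\eta/2)\rho_*$. Hence, for large $n$, $\Phi$ maps $\mathcal S\cap\{y_1\ge y_2\}$ into the interior of $\mathcal S$.

Now fix $n$ and $r$. The rays of $\mathcal S$ form a compact set. By (10), if $\varepsilon$ and $y_3$ are small enough, the true step stays in $\mathcal S$ and multiplies $y_3$ by a factor bounded away from one from above. The step decreases $C_1x$. It decreases $C_2x$ by

$$r\,\frac{y_3^2-y_1^2-y_2^2}{\|y\|}+O\big((\varepsilon+\|y\|)\|y\|\big)>0.$$

Starting from such a point, induction gives an infinite run with $y\to0$, that is, $x^k\to e_n$. ∎

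For larger ranks we design the trajectory first and derive the objectives from it. Products and quotients of vectors are taken componentwise.

**Lemma 4.2** *Let $w^0,\dots,w^K\in R^{n-1}$ be positive vectors with $w^K=\gamma w^0$ and $\gamma>1$. For $0\le k<K$, put*

$$v^k=e-w^k/w^{k+1},\qquad s^k=v^kw^k,\qquad h^k=v^k/w^k.$$

*Suppose that:*

*(a) $0<\|v^k\|<r<1$ for all $k$;*

*(b) $(s^k)^Th^l\ge0$ and $e^Th^l\ge0$ for all $k,l$;*

*(c) some $z\ge0$ satisfies $(s^k)^Tz<0$ for all $k$;*

*(d) $e,s^0,\dots,s^{K-1}$ span a space of dimension at most $d$.*

*Then $r^*(n,d)\le r$.*

**Proof** On the simplex in $R^n$, take the $2K$ objectives $(s^k,0)$ and $(s^k+\varepsilon e,0)$. For small $\varepsilon>0$, all of them are negative at $(z/e^Tz,0)$ and vanish at $e_n$. So (H3) holds, and $e_n$ is not weakly efficient. The objective rank is at most $d$.

Extend the sequence by $w^{k+K}=\gamma w^k$, so that $s^{k+K}=\gamma s^k$ and $h^{k+K}=h^k/\gamma$. For small $\tau>0$, let $x^k$ be the point of the simplex whose first $n-1$ coordinates are $\tau/w^k$. Then $x^k\to e_n$ and $x^k-x^{k+1}=\tau(h^k,-e^Th^k)$. By (b), no objective increases.

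With $\beta_k=\tau e^Th^k/(x_n^k)^2\ge0$, we have

$$X_k^{-2}(x^k-x^{k+1})+\beta_k(e,1)=\tau^{-1}(s^k+\tau\beta_ke,\ 0).$$

For small $\tau$, the right side is a positive multiple of a convex combination of two objectives. Since $(e,1)\in R(A^T)$, the step has the form (1). Its radius satisfies $\|v^k\|\le r_k\le\|v^k\|+O(\tau)\le r$. ∎

In the next construction, $q$ pairs of coordinates take turns oscillating. Each pair has its own block of shrinking coordinates, which keeps all objectives from increasing. The pair that is oscillating must carry a fixed share of $z^Tw$, and the difficulty is to hand this share to the next pair without violating (b).

**Theorem 4.3** *There is an absolute constant $M_1$ such that, for all integers $q\ge2$ and $\ell\ge M_1(1+\log q)^2$,*

$$r^*\big(q(\ell+2)+1,\ 3q\big)\le\frac{M_1}{q\sqrt\ell}.$$

**Proof** The constants implicit in $O$, $\gtrsim$ and $\asymp$ are absolute. For each $i\in\mathbb Z_q$, the vector $w$ has a *pair* of coordinates and a *block* of $\ell$ equal coordinates. Thus (d) of lemma 4.2 holds with $d=3q$. Let $z$ be the indicator vector of all pair coordinates.

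*Step 1: the sequence.* Write $|i|$ for the cyclic distance from $i$ to $0$. Put

$$H=1+\log q,\qquad f(0)=H,\qquad f(i)=1/|i|\ \ (i\ne0),\qquad F=\sum_if(i)\in[H,3H].$$

Let $G=\exp(2/q)$ and $T=\lceil\varepsilon_0q\ell\rceil$, where $\varepsilon_0$ is a small absolute constant. Define $\Gamma>1$ and $\theta>0$ by

$$\Gamma^T=1+(G-1)F/H,\qquad \Gamma=1+\theta^2/2.$$

Then $\theta^2\asymp1/(qT)$. We choose $\varepsilon_0$ first, then $M_1$, and finally a large integer $J$, which may depend on $q$ and $\ell$. In particular, we may assume that $T\asymp\varepsilon_0q\ell$ and $\theta\le1/2$.

All blocks start at a common value. There are rounds $t=0,\dots,q-1$. At the start of round $t$, both coordinates of pair $i$ equal $G^tf(i-t)$. The round has two parts.

- *Swings.* Apply $T$ times to pair $t$ the two steps $(\mu,\mu)\to\mu(1+\theta,1-\theta)\to\Gamma(\mu,\mu)$. In each of these $2T$ steps, multiply block $t$ by $\exp(1/(2T))$.
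- *Handover.* Move the pair coordinates along a segment, in $J$ equal steps, to the values $G^{t+1}f(i-t-1)$. In each step, multiply block $i$ by $\exp(\phi(i-t)/J)$ for every $i$. Here $\phi$ is a positive function on $\mathbb Z_q$ with sum one, defined in step 2.

After $q$ rounds, every coordinate has been multiplied by $\exp(2)$.

By the choice of $\Gamma$, a handover step $w\to w^+$ preserves the sum of the pair coordinates. Summing over these coordinates gives

$$s^Tz=\sum_j(w_j^+-w_j)\frac{w_j}{w_j^+}=-\sum_j\frac{(w_j^+-w_j)^2}{w_j^+}<0.$$

In the two swing steps, $s^Tz$ equals $-2\mu\theta^2/(1-\theta^2)$ and $-\mu\theta^2/\Gamma$. This proves (c). Since $\mu\asymp H$, every swing step satisfies

$$s^Tz=O(\theta^2H),\qquad h^Tz=O(\theta^2/H). \tag{11}$$

*Step 2: interaction of two handovers.* During the handover of round $t$, pair $t+m$ equals $G^t\omega_m(\tau)$, where $\tau\in[0,1]$ and

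$$\omega_m(\tau)=(1-\tau)\big(f(m)+(G-1)F\,\mathbf 1_{m=0}\big)+\tau Gf(m-1).$$

Its derivative is

$$\omega_m'=f(m-1)-f(m)+(G-1)\big(f(m-1)-F\,\mathbf 1_{m=0}\big)=O(H). \tag{12}$$

Put $g_m(\tau)=\omega_m'/\omega_m(\tau)^2$. As $J\to\infty$, the entries of a handover step on pair $t+m$ satisfy, uniformly,

$$Js_j=G^t\omega_m'+o(1),\qquad Jh_j=G^{-t}g_m(\tau)+o(1). \tag{13}$$

For $m\in\{0,1\}$ we have $\omega_m\ge1$, so $g_m=O(H)$. For $2\le m\le q-1$,

$$g_m(\tau)=\big(G|m|-|m-1|\big)\frac{\rho_m}{(1-\tau+\tau G\rho_m)^2},\qquad \rho_m=\frac{|m|}{|m-1|}.$$

On this range $\rho_m$ is monotone and lies in $[1/2,2]$. The factor $G|m|-|m-1|$ has size and total variation $O(1)$, because $G-1=O(1/q)$. Hence $g_m=O(H)$ for all $m$, and

$$\xi(m)=\max_\tau|g_{m+1}(\tau)-g_m(\tau)|\quad\text{satisfies}\quad\sum_m\xi(m)=O(H).$$

Put $\psi(i)=\sum_mf(m)\xi(m+i)$, so that $\sum_i\psi(i)=O(H^2)$. Using (12) and summation by parts,

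$$\Big|\sum_i\omega'_{i-t}\,g_{i-t'}(\tau)\Big|\le\psi(t-t')+O(H^2/q).$$

Let $\phi(i)$ be proportional to $\psi(i)+H^2/q+H^2\mathbf 1_{i=0}$, with sum one. Then

$$\phi(0)\gtrsim1,\qquad \phi(i)\gtrsim\frac1q,\qquad \sum_i\omega'_{i-t}\,g_{i-t'}(\tau)=O\big(H^2\phi(t-t')\big). \tag{14}$$

*Step 3: condition (b).* We have $(s^k)^Th^l=\sum_jv_j^kv_j^l\,w_j^k/w_j^l$. On a block, $v_j^k\ge0$ and $w_j^k/w_j^l\asymp1$, so every block contributes a nonnegative amount. Take $J$ large enough that the errors in (13) are absorbed in the bounds below. There are four cases.

1. *Swings of different rounds.* The supports are disjoint, and the product is zero.
2. *Swings of the same round $t$.* The pair contributes $O(\theta^2)=O(1/(qT))$. Block $t$ contributes $\gtrsim\ell/T^2\gtrsim1/(\varepsilon_0qT)$.
3. *A swing of round $t$ and a handover step, in either order.* The handover has equal entries of size $O(H/J)$ on pair $t$. By (11), the pair contributes $O(H^2/(qTJ))$. By (14), block $t$ contributes $\gtrsim\ell/(qTJ)$.
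4. *Handover steps $k$ and $l$ of rounds $t$ and $t'$.* By (13) and (14), the pairs contribute $O(H^2\phi(t-t')/J^2)$. Block $t$ contributes $\gtrsim\ell\,\phi(0)\phi(t-t')/J^2$.

The block term dominates in case 2 when $\varepsilon_0$ is small, and in cases 3 and 4 when $M_1$ is large.

Every step increases some block and decreases none. Taking the initial block value small therefore gives $e^Th^l>0$ for all $l$. This choice changes none of the quantities $v^k$, $(s^k)^Th^l$ and $(s^k)^Tz$.

*Step 4: condition (a).* All steps are nonzero. A swing has

$$\|v^k\|^2=O\Big(\theta^2+\frac{\ell}{T^2}\Big)=O\Big(\frac1{\varepsilon_0^2q^2\ell}\Big),$$

and a handover step has $\|v^k\|\to0$ as $J\to\infty$. So lemma 4.2 applies with $r=M_1/(q\sqrt\ell)$, unless this number is at least one, in which case there is nothing to prove. ∎

We now combine the two sections.

**Theorem 4.4** *We have $\sqrt n\,r^*(n,2)\to\sqrt8$. Moreover, there is an absolute constant $M$ such that, for $2\le d\le n$,*

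$$\frac1{2\sqrt{nd}}\le r^*(n,d)\le\frac M{\sqrt{n\min\{d,\ n/\log^2n\}}}.$$

**Proof** The bound in theorem 3.5 is nonincreasing in $n$ and $d$, and it exceeds $1/(2\sqrt{nd})$. For $d=2$ it is asymptotic to $\sqrt{8/n}$. Together with theorem 4.1, this gives the limit and the lower bound.

For the upper bound, put $d'=\min\{d,n/\log^2n\}$ and $q=\lfloor\varepsilon_1d'\rfloor$, where $\varepsilon_1\le1/3$ is a small absolute constant. If $q\le1$, then $d'$ is bounded, and $r^*(n,d)\le r^*(n,2)=O(n^{-1/2})$ suffices.

If $q\ge2$, take $\ell=\lfloor(n-1)/q\rfloor-2$. For small $\varepsilon_1$, we have $\ell\ge n/(2q)\ge M_1(1+\log q)^2$. Theorem 4.3 then gives $r^*(n,d)=O(1/\sqrt{nq})=O(1/\sqrt{nd'})$. ∎

## 5 Concluding remarks

Moving to an efficient point of each Dikin ellipsoid, even with strict improvement in every objective, does not ensure a weakly efficient limit. A radius bound depending only on $n$ and $d$ does ensure it. The bound of theorem 3.5 is asymptotically exact for $d=2$, and has the right order for $2\le d\le n/\log^2n$. The counterexamples start near the boundary and exploit the free choice of weights, so they do not show failure of the min-max rule of [8].

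Three questions remain open. For $d>n/\log^2n$, our bounds differ by a factor of up to $O(\log n)$. For fixed $d\ge3$, we do not know the exact asymptotic constant. We also do not know whether theorem 4.3 can be realized with a constant radius and only $O(d)$ objectives.
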